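# Schelling Segregation on a Ring Can Take Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Jump Schelling Game of Chauhan, Lenzner and Molitor, agents of two types jump to empty nodes. Their first goal is that a fraction $\tau$ of the agents within distance $w$ has their own type, and their second goal is to be near a favorite node. On a ring with $w=1$ and no favorite nodes, the game converges quickly. We prove two lower bounds which limit extensions of this result.

First, fix a rational $0<\tau<\frac12$ and a sufficiently large constant $w$, and let the agents have individual favorite nodes. Then it is PSPACE-complete to decide whether best responses lead from a given placement on a ring to a stable one, and on $N$ nodes this can take $2^{\Omega(N)}$ jumps. Second, on arbitrary networks with $w=1$, both conclusions hold for every rational $0<\tau\le1$, for arbitrary improving jumps, and without favorite nodes. In both constructions at most one agent can improve at any time, so no activation order helps.

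## 1 Introduction

Schelling [13] explained residential segregation with a simple experiment. Agents of two types live on a line, and each looks at a fixed number of places to her left and right. An agent who sees too few agents of her own type moves to the nearest place which satisfies her. The object of interest is the pattern which remains when nobody moves any more.

Chauhan, Lenzner and Molitor [5] turned this process into a game and added location preferences. They proved convergence for many swap variants. For jumps they proved it in one case, namely for a ring with window size one and no location preferences.

In other cases cycles of improving jumps are known. However, a cycle leaves open whether one can recognize the initial placements which settle, and whether those settle quickly. We show that the recognition problem is PSPACE-complete and that settling can take exponentially long. With location preferences and best responses, this happens already for tolerant agents on a ring with a constant window.

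### 1.1 Related Work

Random versions of Schelling's process on a ring were analyzed by Brandt et al. [3] and Barmpalias et al. [2]. For the strategic version, [5, Theorem 6] gives the potential function for the ring mentioned above. Moreover, [5, Theorem 7] gives improving cycles on grids with a common favorite node for $\frac13<\tau\le\frac23$.

The closest later work is by Echzell et al. [6], who consider the game without favorite nodes. On $\Delta$-regular networks they prove convergence for $\tau\le2/\Delta$ and give cycles for larger $\tau$. On arbitrary networks they give, for every $\tau\in(0,1)$, a cycle in which each jump is the only improving one. Section 3 strengthens this from a forced cycle to a forced computation. We borrow their use of groups of immobile agents to adjust ratios.

Agarwal et al. [1] study the case $\tau=1$, for which Kreisel et al. [10] show that deciding the existence of an equilibrium is NP-hard. Friedrich et al. [8] prove that deciding whether an equilibrium can be *reached* is NP-hard in a different model with single-peaked utilities. Bullinger and Suksompong [4] obtain exponentially long jump sequences in a model with agent-specific utilities. PSPACE-completeness of best response dynamics is known for general graphical games [7]. For the game of [5] we are not aware of an earlier superpolynomial lower bound or PSPACE-hardness result on any class of networks.

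Section 2 uses two classical ideas from asynchronous circuits: signals which are acknowledged and then withdrawn, and networks in which a single signal travels at a time [11, 12].

### 1.2 Model and Notation

We follow [5]. Agents of types $A$ and $B$ occupy distinct nodes of a connected network with $N$ nodes. Such an assignment is a *placement*. The *window* of a node consists of all other nodes within distance $w$. The *ratio* of an agent is the fraction of the agents in her window who have her type, and it is $0$ if her window contains no agent. She is *happy* if her ratio is at least $\tau$. Throughout, $\tau$ is a fixed rational number.

An agent with ratio $r$ at distance $d$ from her favorite node has cost $(\max(0,\tau-r),\,d+1)$, and costs are compared lexicographically. This defines the *Jump Schelling Game* (JSG). In the cf-JSG all agents have the same favorite node. In the u-JSG the second entry of the cost is dropped.

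A jump to an empty node is *improving* if it lowers the cost of the jumping agent. It is a *best response* if it is improving and no other jump gives her a lower cost. A placement without improving jumps is *stable*. For either kind of move, the dynamics from a placement is *forced* if every reachable placement allows at most one such move.

The *convergence problem* asks whether some sequence of moves leads from a given placement to a stable one. It lies in $\mathrm{NPSPACE}=\mathrm{PSPACE}$. So does the question whether every sequence is finite, since a repeated placement can be guessed. For forced dynamics the two questions coincide, so our results apply to both.

### 1.3 Our Contribution

Table 1 compares our results with the known ones.

| Network | Game and moves | Range | Result |
|---|---|---|---|
| ring, $w=1$ | u-JSG, improving | all $\tau$ | potential game [5] |
| $\Delta$-regular, $w=1$ | u-JSG, improving | $\tau\le 2/\Delta$ | potential game [6] |
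| arbitrary, $w=1$ | u-JSG, improving | $0<\tau<1$ | forced cycle [6] |
| ring, constant $w\ge w_0(\tau)$ | JSG, best responses | $0<\tau<\frac12$ | **hard** (Theorem 1) |
| arbitrary, $w=1$ | u-JSG and cf-JSG, improving | $0<\tau\le1$ | **hard** (Theorem 2) |

*Table 1: "Hard" means that the convergence problem is PSPACE-complete and that forced dynamics can need $2^{\Omega(N)}$ jumps to converge.*

On a ring we cannot choose the network, so the computation has to be encoded in the placement and the favorite nodes. We wind the ring into layers of length $w$. A short jump then changes the neighborhood counts only at nodes directly above and below it, which lets us lay out a two-dimensional circuit.

Without favorite nodes the difficulty is different. Agents of one type are interchangeable, so every empty node must be unattractive to all agents except the intended one.

## 2 Dynamic Properties on the Ring

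We define an intermediate model, realize it on a ring, and then show that it can compute.

### 2.1 Layouts and Their Realization

A *bar* $[g\to r]_c$ is a horizontal segment in *layer* $c\in\mathbb Z$. Its ends are its *gate* in column $g$ and its *rest* in column $r\neq g$. It *covers* the columns strictly between $g$ and $r$. Each bar carries one agent, who stands on one of its ends. The *value* of the bar is $1$ if she is on the gate and $0$ otherwise.

The *score* of a bar in layer $c$ counts

- the bars in layer $c-1$ which cover its gate and whose agent is on the right end, and
- the bars in layer $c+1$ which cover its gate and whose agent is on the left end.

Each bar has a *threshold* $\theta\in\{1,2\}$. Its gate is *open* if its score is at least $\theta$, and *closed* otherwise. A bar is *excited* if it has value $0$ and an open gate, or value $1$ and a closed gate. A *run* repeatedly flips the value of an excited bar.

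**Definition 1.** A *layout* is a finite set of bars with the following properties.

1. No gate shares its column with an end of a bar in an adjacent layer.
2. Bars in the same layer are disjoint, except for *nested pairs*. In such a pair an outer bar $[g\to r]_c$ with $g<r$ contains one inner bar in its interior, and no third bar of layer $c$ meets $[2g-r,r]$.

The layout has *width* $W$ if all ends have columns in $\{1,\dots,W\}$. An initial state is *sequential* if the following holds throughout its run. At most one bar is excited, and whenever an outer bar has value $0$ or a closed gate, its inner bar has value $0$ and a closed gate.

**Lemma 1.** *Fix $W$ and $0<\tau<\frac12$. There is $w_0=O\big(\frac1\tau+\frac1{1-2\tau}\big)$ such that the following holds for every fixed $w\ge w_0$. Given a layout of width $W$ in layers $1,\dots,K$ and a sequential initial state, one can construct in polynomial time a JSG on a ring with $O(Kw)$ nodes and a placement whose best response dynamics is forced and copies the run flip by flip.*

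*Proof.* Let
$$Q=9W+8,\quad H=3Q,\quad D=2H+4,\quad S=4D+1,\quad R=\lceil2\tau w\rceil+1.$$
Choose $w_0$ such that all $w\ge w_0$ satisfy
$$w\ge2S(Q+1),\qquad 2QD\le R\le w,\qquad 2w-(R+1+2D)-H\ge2\tau w.\tag{1}$$
The ring is $\mathbb Z_{Lw}$, where $L$ is the least even number with $L\ge K+4$.

*Slots.* A *slot* has a layer $c$ and a *position* $j\in\{1,\dots,Q\}$, and it lies on node $cw+Sj$. An end of a bar in layer $c$ and column $x$ becomes a slot in layer $c$ with position $9x+3(c\bmod3)+1$. The agent of each bar has type $A$.

For each gate with layer $c$ and position $j$ we add an empty *dummy* slot in layer $c+1$. Its position is $j-1$ or $j+1$ and is chosen below. For either choice, the residues modulo $9$ show that

$(\ast)$ two slots with the same position are at least three layers apart.

Any $2w+1$ consecutive nodes contain at most $H$ slots. The window of a slot $(c,j)$ contains all other slots of layer $c$, the slots of layer $c+1$ with position at most $j$, the slots of layer $c-1$ with position at least $j$, and no further slots.

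Consider a gate $v$ in layer $c$ with threshold $\theta$ and current score $s$. A bar in an adjacent layer which does not cover $v$ has both ends or no end in the window of $v$. A covering bar has exactly one end there, and this end is occupied exactly if the bar counts for the score. Hence an agent from layer $c$ who stands on $v$ sees $\mu_v+s$ bar agents and $\eta_v-s$ empty slots, for constants $0\le\mu_v\le H$ and $1\le\eta_v\le H$.

Let $z_v=\tau(2w-\eta_v+\theta)$. We place the dummy of $v$ such that
$$\lceil z_v\rceil-z_v<1-\tau.\tag{2}$$
If (2) fails for position $j+1$, we take position $j-1$. This lowers $z_v$ by $\tau$, after which the left side of (2) is less than $\tau<1-\tau$. The choice does not affect the counts of any other gate.

*Residents.* Every node which is not a slot holds a *resident*. For $c\in\mathbb Z_L$ and $1\le j\le Q$, let *block* $(c,j)$ consist of the nodes within distance $2D$ of $cw+Sj$. The blocks are disjoint. The *reserve* of a block is the set of its $D$ leftmost nodes if $c$ is even, and of its $D$ rightmost nodes if $c$ is odd.

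We put residents of type $A$ on all reserves and on further nodes outside the blocks, such that they form a $2w$-periodic set with $R$ nodes per period. This is possible by (1). All other residents have type $B$. Let $\rho(u)$ be the number of type $A$ residents within distance $w$ of node $u$, including $u$ itself. So far $\rho(u)\in\{R,R+1\}$ for all $u$.

*Lowering a slot.* We can lower $\rho$ at a slot $v=(c,j)$ by any $k\le D$ as follows.

- If $c$ is odd, exchange $k$ residents of the reserve of block $(c+1,j)$ with those on $v+w+1,\dots,v+w+k$. This lowers $\rho$ only within $[v-2D,v+D-1]$.
- If $c$ is even, exchange $k$ residents of the reserve of block $(c-1,j)$ with those on $v-w-1,\dots,v-w-k$. This lowers $\rho$ only within $[v-D+1,v+2D]$.

In both cases $\rho(v)$ drops by exactly $k$, and $\rho$ drops only in block $(c,j)$ outside its reserve. It rises, by at most $D$, only in one of the blocks $(c\pm2,j)$.

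By $(\ast)$, the operations for different slots exchange different residents. Also by $(\ast)$, no operation changes $\rho$ at another slot or changes the residents of a block which contains a slot. So we may lower all slots independently. Afterwards $\rho\ge R$ at every type $A$ resident, and $\rho\le R+1+2D$ everywhere.

Therefore every resident always has at least $2\tau w$ neighbors of her own type, where we use (1) for type $B$. Thus all residents are always happy. We let the final node of each resident be her favorite node, so residents never jump.

*Tuning.* We do not lower the rests, so a bar agent is always happy on a rest.

We lower each dummy by $D$. A bar agent on it would have at most $R+1-D+H<\tau(2w-H)$ neighbors of type $A$, and so she would be unhappy.

We lower each gate $v$ such that $\rho(v)+\mu_v+\theta=\lceil z_v\rceil$. Since $R-1-H\le\lceil z_v\rceil\le R$, the required amount lies between $0$ and $D$. An agent from the layer of $v$ is happy on $v$ if and only if $\rho(v)+\mu_v+s\ge\tau(2w-\eta_v+s)$, that is, if and only if
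$$(\lceil z_v\rceil-z_v)+(1-\tau)(s-\theta)\ge0.$$
By (2), this holds exactly if the gate is open.

*Favorite nodes.* The agent of an outer bar favors her gate. Every other bar agent favors the node nearest to the midpoint of her bar among the nodes strictly closer to her gate than to her rest.

Consider the nodes which are at most as far from her favorite node as her rest is. For a bar which is not outer, they extend at most two nodes beyond the gate. So the only slots among them are her own two and possibly dummies. For an outer bar, Definition 1 shows that the only additional slots are the ends of the inner bar. These matter only when the outer agent is unhappy or on her rest. In both cases the inner rest is occupied and the inner gate is closed.

Hence an agent on an open gate cannot improve. For an agent on a closed gate, the unique best response is her rest. An agent on her rest can improve exactly if her gate is open, and then only by jumping there. So the best responses are exactly the flips of excited bars. ∎

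### 2.2 Wires and Gadgets

We write $\bar s=1-s$ and identify a bar with its value. Thresholds are $1$ unless stated otherwise.

**Lemma 2.** *Let $I$ and $J$ be bars at least three layers apart. Suppose that $I$ covers the column $x$ of the gate of $J$, and that the vertical segment from $I$ to this gate meets no other bar. Then we can insert one bar into each intermediate layer, arbitrarily close to column $x$, such that a flip of $I$ travels along the new bars one at a time. When none of them is excited, they add $I$ or $\bar I$, as we choose, to the score of $J$. No other old score changes.*

*Proof.* Suppose that the rest of $J$ lies to the right of $x$, and otherwise mirror the following columns about $x$. Number the intermediate layers $1,\dots,k$ from $I$ to $J$. For a small $\varepsilon>0$, put the bar $[x-(k+1-i)\varepsilon\to x+\varepsilon]$ into the $i$-th of them.

In the sequence formed by $I$, the new bars and $J$, each bar covers the gate of its successor and not the gate of its predecessor. No further covering of a gate arises. So each new bar copies or negates its predecessor. Since $k\ge2$, replacing the first bar by $[x+2\varepsilon\to x-k\varepsilon]$ preserves these properties, and it negates the result. ∎

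We call such a segment a *link*. A *wire* is a rectilinear curve which starts vertically on a bar and ends vertically at a gate. Its vertical pieces become links. Each horizontal piece becomes a bar with its gate at the start of the piece and its rest slightly beyond the end.

Any drawing of gadgets joined by disjoint curves yields a layout: make the curves rectilinear, and enlarge the drawing around the gadgets until separate parts do not interact. By Lemma 2 we may negate any wire. So at each port of a gadget we may declare either the value or its negation to be the *signal*.

We use four gadgets. Their scores can be read off from the coordinates.

**Comparator.** Take
$$\alpha=[0\to6]_0,\quad o=[4\to1]_1,\quad o'=[5\to8]_1,\quad\beta=[9\to3]_2,$$
where $o'$ has threshold $2$. The inputs reach $\alpha$ from below and $\beta$ from above. The outputs leave $o$ upwards in column $2$ and $o'$ downwards in column $7$.

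Both $o$ and $o'$ have score $\bar\alpha+\bar\beta$. So they compute the OR and the AND of the two input signals. A change of one input changes exactly one output.

**Switch.** Take
$$\alpha=[0\to8]_0,\quad o=[4\to1]_1,\quad o'=[7\to10]_1,\quad\beta=[5\to3]_2,\quad\beta'=[11\to6]_2,$$
where $o$ and $o'$ have threshold $2$. Their scores are $\bar\alpha+\bar\beta$ and $\bar\alpha+\bar\beta'$.

A *request* $q=\bar\alpha$ arrives from below. A signal $z=\bar\beta'$ arrives from above. It continues upwards from column $8$ of $\beta'$ along a wire which comes down to the gate of $\beta$, such that $\beta=z$. It then leaves $\beta$ upwards in column $4$.

The outputs $o=q\wedge\bar z$ and $o'=q\wedge z$ leave upwards in column $2$ and downwards in column $9$. If $q=0$, a change of $z$ just passes through. If $z$ is constant, a change of $q$ changes exactly one output.

**Crossing.** Take
$$F=[10\to1]_0,\quad X=[0\to9]_1,\quad Y=[2\to7]_1,\quad Z=[3\to6]_2,$$
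and keep $[-9,0)$ free in layer $1$. The pairs $X,Y$ are the only nested pairs we use. The scores of $Y$ and $Z$ are $F$ and $\bar X+\bar Y$.

The first signal, $\bar X$, enters $X$ from below and leaves it upwards in column $8$. The second signal, $F$, enters from below and leaves $Z$ upwards in column $4$. Thus the two signals cross.

If the second signal is $0$, then $Y=0$ and $Z$ ignores $X$. If the first signal is $0$, then $X=1$ and $Z$ follows $\bar F$. Call a wire *idle* if it carries $0$ throughout and none of its bars is excited. The gadget works, and it satisfies the condition on nested pairs in Definition 1, as long as one of the two wires is idle at every moment.

**Clock.** The last gadget sends pulses along two wires such that one of them is always idle.

| bar | coordinates | score | threshold |
|---|---|---|---|
| $s_1$ | $[13\to2]_4$ | input from above | 1 |
| $s_2$ | $[4\to0]_3$ | $\bar s_1+s_4$ | 1 |
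| $s_3$ | $[10\to6]_3$ | $\bar s_1+\bar s_5$ | 1 |
| $s_4$ | $[7\to3]_2$ | $\bar s_3+\bar s_6$ | 2 |
| $s_5$ | $[8\to12]_2$ | $\bar s_3+\bar s_6$ | 1 |
| $s_6$ | $[5\to9]_1$ | $\bar s_4+\bar s_8$ | 2 |
| $s_7$ | $[11\to15]_1$ | $s_5+\bar s_8$ | 2 |
| $s_8$ | $[2\to13]_0$ | input from below | 1 |

Wire I leaves $s_2$ in column $1$ and delivers the signal $\bar s_2$ to $s_8$. Wire II leaves $s_7$ in column $14$, carries the signal $s_7$, and delivers its negation to $s_1$.

Start with $(s_1,\dots,s_8)=(0,1,1,0,0,1,0,0)$ and idle wires. By the table, exactly one bar is excited at each moment, and the flips are
$$s_1,\ s_2,\ (\text{I rises}),\ s_8,\ s_6,\ s_5,\ s_3,\ s_4,\ s_2,\ (\text{I falls}),\ s_8,$$
$$s_7,\ (\text{II rises}),\ s_1,\ s_3,\ s_4,\ s_6,\ s_5,\ s_7,\ (\text{II falls}).$$
This restores the initial state.

### 2.3 The Lower Bound

A deterministic *linear bounded automaton* is a deterministic Turing machine which never leaves the tape cells of its input. There is a fixed such automaton whose acceptance problem is PSPACE-complete [9]. We let it loop forever instead of rejecting, so that it halts exactly on the accepted inputs.

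**Lemma 3.** *For every deterministic linear bounded automaton $M$ there is a constant $W$ with the following property. For an input of length $m$, one can construct in polynomial time a layout of width $W$ with $O(m)$ layers and a sequential initial state. The run is finite if and only if $M$ halts, and it has at least as many flips as $M$ makes steps.*

*Proof.* We build memory cells, then two routines which operate on them, and finally a drawing in which all crossings work.

*Cells.* A *cell* is a closed loop of wire which carries a bit $z$ and passes through some switches and comparators. Each switch provides a *test* of $z$.

Each comparator provides a *write*. To write $1$, the loop enters at $\beta$ and continues from the OR output. The other input is the request, and the AND output is the reply. To write $0$, we negate the loop signal before and after the comparator.

Suppose that at most one request of the cell is nonzero at a time. A gadget with request $0$ only passes on the loop signal. Consider a rising request to write $1$. If $z=1$, the reply rises at once. If $z=0$, the OR output rises, this change travels around the loop, and its return raises the reply. When the request falls, only the reply falls, and the cell keeps $z=1$. Writing $0$ is symmetric. At most one bar is excited at any moment.

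In both gadgets the loop enters and leaves through consecutive ports on the upper side, with the exit to the left of the entry. We put the gadgets of a cell in a row, join them from right to left, and close the loop above them. Then the cell has no crossing, and all its other ports can be reached from the outside.

*Routines.* Write a configuration of $M$ as $m$ symbols, where the symbol under the head also records the state. Each symbol of the next configuration depends on at most three consecutive current symbols.

We use registers $U_i$ and $V_i$. Each consists of a constant number of cells and holds one symbol. From bottom to top they are ordered as
$$U_1,\ U_2,\ V_1,\ U_3,\ V_2,\ \dots,\ U_m,\ V_{m-1},\ V_m.$$
Routine I scans the cells upwards. It reads the registers $U_i$, remembers the last three symbols, and writes the next configuration into the registers $V_i$. Routine II scans downwards and copies each $V_i$ to $U_i$, for which it remembers at most two symbols.

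Each routine is an acyclic network of tests and writes, with one such operation for each cell and each possible content of the routine's bounded memory. Branches which lead to the same operation, or to the exit of the routine, are merged by OR outputs of comparators. The branches on which routine I has read a halting state are left unconnected.

When the input of a routine rises, a single change travels along the path of its computation, and all wires off this path stay idle. The path uses each cell at most once, so it writes no cell which it has tested. Hence, when the input falls, a single change travels along the same path and leaves all wires of the routine idle.

Thus a routine behaves like a wire, and we use the two routines as wires I and II of the clock. We initialize the registers $U_i$ with the initial configuration and the registers $V_i$ arbitrarily. Each clock period performs one step of $M$. If $M$ halts, the signal reaches an unconnected output and no excited bar remains.

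*Drawing.* Give each cell and each merge its own horizontal strip, in an order consistent with both scans. In each strip, draw the two or three wires of each operation or merge as disjoint curves. Its inputs come from the side on which its routine enters the strip, and its outputs go to the opposite side. This is possible because the ports can be reached from the outside and because two curves on the same side may arrive in either order.

Curves of different operations, and wires which merely traverse the strip, may cross each other. They all avoid the cell or merge itself. Between consecutive strips the wires run monotonically and may also cross.

The clock lies below all strips. For each routine, the wire between the clock and the top strip runs along the side of the drawing. We draw the two wires which join a routine to the clock disjointly from each other.

A computation path passes each strip and each gap once, and it uses at most one operation per strip. Hence two wires on the same path never cross. Moreover, the clock keeps one routine idle at all times. So at every crossing one of the two wires is idle at every moment, and we can insert the crossing gadget. The resulting initial state is sequential.

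Finally, there are $O(m)$ strips, and the number of wires and gadgets in a strip is bounded in terms of $M$. So finitely many drawings of strips and gaps suffice, with wires entering and leaving in standard columns. We give every wire a horizontal piece in every gap which it passes, so that all links have bounded length. Then all columns come from a finite set of rationals which depends only on $M$. Scaling and shifting gives a constant width. ∎

**Theorem 1.** *For every rational $0<\tau<\frac12$ there is $w_0=O\big(\frac1\tau+\frac1{1-2\tau}\big)$ such that the following holds for the JSG on rings with any fixed $w\ge w_0$.*

*(a) The convergence problem for best responses is PSPACE-complete, and hardness holds even for forced dynamics.*

*(b) For infinitely many $N$ there is an instance with $N$ nodes and a placement whose best response dynamics is forced and reaches a stable placement only after $2^{\Omega(N/w)}$ jumps.*

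*Proof.* Apply Lemma 3 to the automaton with PSPACE-complete halting problem for (a). For (b), apply it to an automaton which counts in binary on its tape and halts on overflow, which takes $2^{\Omega(m)}$ steps. Let $W$ be the larger of the two widths and apply Lemma 1. The ring has $N=O(mw)$ nodes. ∎

**Remark 1.** An input on which the automaton does not halt gives a cycle on a ring which no best response leaves. Such cycles therefore exist for all $\tau$ and $w$ in Theorem 1.

## 3 Dynamic Properties without Location Preferences

If we may choose the network, then we need neither favorite nodes nor best responses nor the assumption $\tau<\frac12$.

A *toggle program* has $m\ge1$ bits and a finite set of instructions. Each instruction $u$ either halts or has a bit $i(u)$ and two successors, both different from $u$. It flips its bit and selects the successor according to the old value $\beta$. We call $e=(u,\beta)$ a *transition*.

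A bit can be read by flipping it twice, and it can be written by flipping it once or twice. The state and head position of a linear bounded automaton can be kept in the current instruction. Hence it is PSPACE-hard to decide whether a toggle program halts from a given non-halting instruction and given bit values.

**Theorem 2.** *Let $0<\tau\le1$ be rational and let $w=1$. The following holds for the u-JSG and for the cf-JSG on arbitrary networks.*

*(a) The convergence problem for improving jumps is PSPACE-complete, and hardness holds even for forced dynamics.*

*(b) For infinitely many $N$ there is an instance with $N$ nodes and a placement whose improving dynamics is forced and reaches a stable placement only after $2^{\Omega(\tau N)}$ jumps.*

*Proof.* We simulate each step of a toggle program by eight forced jumps. These are made by $k=m+3$ agents of type $A$, called *movers*, on a set of nodes called *sites*.

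*Sites.* There are *control sites* $a_u,b_u$ for each instruction $u$, and $c_e,d_e,x_e,y_e,z_e$ for each transition $e$. The edges among them are all pairs $a_ub_u$ and, for each transition $e$ from $u$ to $v$, the pairs
$$a_uc_e,\ \ b_uc_e,\ \ b_ud_e,\ \ c_ed_e,\ \ c_ex_e,\ \ d_ex_e,\ \ x_ey_e,\ \ x_ez_e,\ \ y_ez_e,\ \ y_ea_v,\ \ z_ea_v,\ \ z_eb_v.$$

Each bit $i$ has two *memory sites* $m_i^0$ and $m_i^1$. A mover on $m_i^\beta$ encodes that the bit is $\beta$. Memory sites are adjacent to all other sites, with the following exceptions. The sites $m_i^0$ and $m_i^1$ are not adjacent. For $e=(u,\beta)$ and $i=i(u)$, we also omit the edges
$$d_em_i^0,\quad d_em_i^1,\quad c_em_i^{1-\beta},\quad z_em_i^\beta.$$

For a mover on a site, let $h$ be the number of other movers who are *not* adjacent to her. Her *payoff* is $\sigma(t-h)$, with the following parameters.

| site | memory | $a,b,c$ | $d$ | $x,z$ | $y$ |
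|---|---|---|---|---|---|
| $(\sigma,t)$ | $(4,1)$ | $(5,1)$ | $(5,2)$ | $(1,2)$ | $(1,3)$ |

*Realizing the payoffs.* Let $K=\lceil2k/\tau\rceil$. Add a clique $C_A$ of $20k$ nodes filled with type $A$ agents and a clique $C_B$ of $20K$ nodes filled with type $B$ agents. Join each site to $20k/\sigma+t-(k-1)$ nodes of $C_A$. This number lies between $15k/\sigma$ and $20k$. Also join each site to $20K/\sigma$ nodes of $C_B$, always including one fixed node $v^*$.

For a mover, the number of type $A$ neighbors divided by the number of type $B$ neighbors is
$$\frac{20k+\sigma(t-h)}{20K}.$$
For any type $A$ agent who jumps to a site, the corresponding quotient is at most $2k/K\le\tau$, so she is unhappy there. Hence a jump of a mover is improving exactly if it raises her payoff. The agents in $C_A$ have ratio $1$ and never jump.

An agent in $C_B$ has $20K-1$ neighbors of type $B$ and at most $k$ of type $A$. On a site, her quotient of type $B$ to type $A$ neighbors would be at most $4K/(3k)$, which is worse. So she does not jump either.

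For the cf-JSG let $v^*$ be the common favorite node. All sites have distance $1$ from it, and all nodes of $C_B$ have distance at most $1$. So the improving jumps are the same as in the u-JSG.

*One step.* Let $e=(u,\beta)$ lead to $v$, and let $i=i(u)$. Every bit other than $i$ keeps one mover throughout the step. Bit $i$ has a mover on $m_i^\beta$ in state 1, no mover in states 2–5, and a mover on $m_i^{1-\beta}$ in states 6–8. In all states, the movers on memory sites have payoff $4$.

| state | occupied control sites | their payoffs | jump | new payoff | empty control sites with two occupied control neighbors |
|---|---|---|---|---|---|
| 1 | $a_u,b_u,c_e$ | 5, 5, 5 | $m_i^\beta\to d_e$ | 5 | $d_e,\ c_{\bar e},\ z_{\to u}$ |
| 2 | $a_u,b_u,c_e,d_e$ | 0, 5, 5, 5 | $a_u\to x_e$ | 1 | $x_e,\ c_{\bar e},\ z_{\to u}$ |
| 3 | $b_u,c_e,d_e,x_e$ | 0, 5, 10, 1 | $b_u\to y_e$ | 1 | $a_u$ |
| 4 | $c_e,d_e,x_e,y_e$ | 0, 5, 2, 1 | $c_e\to z_e$ | 1 | $b_u,\ z_e$ |
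| 5 | $d_e,x_e,y_e,z_e$ | 0, 2, 2, 1 | $d_e\to m_i^{1-\beta}$ | 4 | $c_e,\ a_v$ |
| 6 | $x_e,y_e,z_e$ | 2, 3, 2 | $x_e\to a_v$ | 5 | $a_v$ |
| 7 | $y_e,z_e,a_v$ | 3, 2, 5 | $y_e\to b_v$ | 5 | $b_v,\ x_e$ |
| 8 | $z_e,a_v,b_v$ | 2, 5, 5 | $z_e\to c_{e'}$ | 5 | $c_{(v,0)},\ c_{(v,1)},\ y_e,\ z_{\to v}$ |

Here $\bar e=(u,1-\beta)$, and $z_{\to u}$ stands for all empty $z$-sites of transitions into $u$. The transition $e'$ is the one which $v$ takes for the current bit values. If $v$ halts, the sites $c_{(v,\cdot)}$ and the last jump do not exist. Otherwise the last jump produces state 1 for $e'$.

Every listed jump is improving. To show that there are no others, consider a jump and let $f$ be the number of *other* movers on control sites adjacent to its target. No empty control site has three occupied control neighbors, so $f\le2$ if the target is a control site. We distinguish four cases.

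- *The target is a memory site.* Its payoff is at most $4$, so movers on memory sites do not gain. Its payoff is at most $0$ if another mover occupies the second site of the same bit or, for bit $i$, the site $d_e$. This leaves only jumps from $d_e$ to a site of bit $i$. In states 2–4 the mover on $d_e$ already has payoff at least $5$. In state 5 the mover on $z_e$ rules out $m_i^\beta$.

- *The jump leads from a memory site to a control site.* At least three movers are on control sites, so $h\ge3-f\ge1$. A payoff above $4$ then requires a $d$-site with $h=1$, and hence $f=2$. By the last column, this is $d_e$ in state 1. Only the mover on $m_i^\beta$ has $h=1$ there.

- *The jump is between control sites in states 2–5.* Here $h\ge3-f$, and empty $d$-sites and $y$-sites have $f\le1$. So the new payoff is at most $1$, and only the mover with payoff $0$ can gain. She needs an $x$-site or $z$-site with $f=2$, or a $y$-site with $f=1$. In state 2 she herself is one of the two occupied control neighbors of $z_{\to u}$, and no other mover on a control site is adjacent to a $y$-site. In states 3–5 no $a$-site is occupied, so no $y$-site other than $y_e$ has $f>0$. Only the listed jumps remain.

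- *The jump is between control sites in states 1 and 6–8.* Here $h\ge2-f$. For $d$-sites even $h\ge3-f$, since every bit has a mover. So the new payoff is at most $5$, and it is at most $2$ unless $f=2$. All movers have payoff at least $2$. Thus an improving mover has payoff below $5$, and both other movers on control sites are adjacent to her target. In state 1 no such mover exists. In states 6 and 7 this leaves the listed jumps. In state 8 it leaves the mover on $z_e$. For her, the sites $z_{\to v}$ give at most $2$, and the $c$-site of $v$ other than $c_{e'}$ gives $0$, because it is not adjacent to the mover of bit $i(v)$.

Hence the dynamics from state 1 of the first transition is forced, and it stops exactly if the program halts. This proves (a).

For (b), use instructions $u_0,\dots,u_m$, where $u_m$ halts. Instruction $u_0$ flips bit $m$ and always continues with $u_1$. For $1\le j<m$, instruction $u_j$ flips bit $j$. It continues with $u_0$ if the old value was $0$, and with $u_{j+1}$ otherwise. Started at $u_0$ with all bits zero, this program counts to $2^{m-1}$ and halts. The network has $N=O(m/\tau)$ nodes. ∎

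**Remark 2.** For fixed $\tau$, the bound in (b) is optimal up to the constant in the exponent. In the u-JSG and the cf-JSG agents of one type are interchangeable, so a shortest sequence to a stable placement has fewer than $3^N$ jumps. For $\tau=1$, the theorem applies to the two-type jump game of [1] without stubborn agents.

## 4 Conclusion and Open Questions

With individual favorite nodes, $0<\tau<\frac12$ and a large constant window, best responses on a ring can simulate linear-space computations. On arbitrary networks, improving jumps can do so without location preferences and for every rational $\tau\in(0,1]$. In these settings no activation rule guarantees fast convergence, even from placements which are certain to converge.

Our ring construction needs $\tau<\frac12$ to keep the residents of both types happy, and we leave the case $\tau\ge\frac12$ open. We have not optimized $w_0$, and it would be interesting to know the smallest window for which hardness holds. It is also open whether Theorem 1 holds for arbitrary improving jumps, for a common favorite node, or without favorite nodes. Finally, our bounds concern worst-case initial placements and do not determine the convergence time from a random one.
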